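\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Moment conditions and root-n estimation for dynamic panel logit models
with individual effects that change at unknown dates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent JEL classification: C13, C23, C25.\medskip

\noindent Keywords: state dependence, time-varying heterogeneity, functional
differencing, minimax rate.

\begin{center}
\textbf{Abstract}
\end{center}

Honor\'{e} and Weidner (2020) conjectured, and Kruiniger (2020) established,
that the panel logit AR(1) model with nonzero state dependence has $2^T-2T$
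linearly independent moment functions that are free of a time-invariant
individual effect. We let each individual's effect change up to $k$ times. The
dates and sizes of the changes are unobserved and strictly exogenous, and are
otherwise unrestricted. For nonzero state dependence we find and count all
valid moment functions, for every $T$, $k$ and covariate path. They exist if and
only if $T\geq 3k+3$ when the covariate indices are distinct, and if and only if
$T\geq 2k+3$ when there are no covariates.

We then study estimation with fixed $T$ and $k\geq1$, assuming bounded
covariates with a joint density and a compact parameter space on which the slope
vector is nonzero. With fewer than $3k+3$ periods, no estimator is uniformly
root-n consistent on any open set of data generating processes. With $3k+3$
periods, a GMM estimator is root-n consistent, locally uniformly, on an open and
dense set. With $16k+8$ periods, the common parameters are identified for
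\emph{every} distribution of the effects, and one estimator is root-n consistent
and asymptotically normal at every such distribution and every interior
parameter value. In that case the minimax rate over uniformly bounded effects is
exactly $n^{-1/(4k+2)}$.

\newpage

\section{The valid moment functions when the effects can change}

We use the notation of Honor\'{e} and Weidner (2020), except that the individual
effect carries a time subscript. The individual index is suppressed. We observe
$Y_0,\dots,Y_T\in\{0,1\}$ and $X=(X_1,\dots,X_T)$ with $X_t\in\R^q$, and
\begin{equation}\label{model}
\Pr(Y_t=1\mid Y_0,\dots,Y_{t-1},X,\alpha)=
\frac{\exp(X_t'\beta+\gamma Y_{t-1}+\alpha_t)}
{1+\exp(X_t'\beta+\gamma Y_{t-1}+\alpha_t)} .
\end{equation}
A \emph{break} is a date $t$ with $\alpha_{t+1}\neq\alpha_t$. The path
$\alpha=(\alpha_1,\dots,\alpha_T)$ belongs to the set $\cA_k$ of paths with at
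most $k$ breaks. Its distribution given $(Y_0,X)$ is unrestricted, so the
number, dates and sizes of the breaks may differ across individuals. Let
$\theta=(\beta,\gamma)$ and let $p_{y_0}(y,x,\theta,\alpha)$ be the probability
of $y\in\{0,1\}^T$. For given $y_0$, $x$ and $\theta$, a moment function $m$ is
\emph{valid} if
\[
\sum_{y}m(y)\,p_{y_0}(y,x,\theta,\alpha)=0\quad\text{for all }\alpha\in\cA_k .
\]

The purpose of model (\ref{model}) is to separate state dependence from
persistent unobservables (Heckman, 1981), and the case $k=0$ is well understood.
Cox (1958), Chamberlain (1985) and Honor\'{e} and Kyriazidou (2000) used
conditional likelihoods. Kitazawa (2022) found valid moment functions for
general covariates, as did Honor\'{e} and Weidner (2020), who followed Bonhomme
(2012). Kruiniger (2020) showed that the valid functions form a space of
dimension $2^T-2T$; see also Dobronyi, Gu, Kim and Russell (2021) and, for more
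lags, Dano (2023).

An unrecorded illness or change of employer shifts the effect itself. This also
produces runs of equal outcomes, and it invalidates those moment functions.
Dano, Honor\'{e} and Weidner (2025) allow effects that are unknown linear
combinations of known functions of time, which covers breaks at known dates.
Other approaches to time-varying heterogeneity give it a Markov structure
(Bartolucci and Farcomeni, 2009; Hu and Shum, 2012) or let $T$ grow (Bonhomme,
Lamadon and Manresa, 2022). Here $T$ is fixed, the dates are unknown and no
distribution is specified for them.

Our starting point is the rescaling of the probabilities that Kruiniger (2020)
used to define his matrix $\breve P$. Let $A_t=e^{\alpha_t}$, $B=e^\gamma$ and
$u_t=\exp(x_{t+1}'\beta)$. Pairing the numerator of period $t$ in (\ref{model})
with the denominator of period $t+1$ gives
\[
p_{y_0}(y,x,\theta,\alpha)=\kappa\,\omega(y)\prod_{t=1}^T R_t(\alpha)^{y_t},
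\qquad
\omega(y)=\exp\Big(\sum_{t=1}^T y_t(x_t'\beta+\gamma y_{t-1})\Big),
\]
where $\kappa>0$ does not depend on $y$ and
\[
R_t(\alpha)=A_t\,\frac{1+u_tA_{t+1}}{1+Bu_tA_{t+1}}\quad(t<T),\qquad
R_T(\alpha)=A_T .
\]
We identify $m$ with the polynomial
$M(R)=\sum_y m(y)\omega(y)\prod_tR_t^{y_t}$, which is affine in each variable.
Then $m$ is valid if and only if $M(R(\alpha))=0$ on $\cA_k$. In this form,
moment functions for adjacent groups of periods can be multiplied, although the
outcomes in those groups are dependent.

Let $\cL_{i,j}$ be the space of polynomials in $R_i,\dots,R_j$ that are affine
in each variable. If $A_t=A_{t+1}=A$, then $R_t(\alpha)$ equals
$\rho_t(A)=(A+u_tA^2)/(1+Bu_tA)$. We define two families of subspaces:
\begin{itemize}
\item for $j<T$, $\cI_{i,j}\subset\cL_{i,j}$ consists of the polynomials that
vanish at $(\rho_i(A),\dots,\rho_j(A))$ for all $A>0$, with $\cI_{i,i-1}=\{0\}$;
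\item $\cK_i^k\subset\cL_{i,T}$ consists of the polynomials that vanish at
$(R_i(\alpha),\dots,R_T(\alpha))$ whenever $(\alpha_i,\dots,\alpha_T)$ has at
most $k$ breaks.
\end{itemize}
Thus $\cK_1^k$ is the space of valid moment functions. A product of spaces means
the span of the products of their elements.

For $i\leq j<T$ and $\ell=j-i+1$, let $d_{i,j}$ equal $\ell+1$, $2\ell$ or
$2\ell+1$ according as $u_i,\dots,u_j$ take one, two or at least three distinct
values. Put $d_{i,i-1}=1$ and $e_{i,j}=2d_{i,j-1}-d_{i,j}$.

\begin{theorem}
Let $\gamma\neq0$, and let $T\geq1$, $k\geq0$, $y_0$, $x$ and $\beta$ be
arbitrary. The sums in (i) and (ii) run over $0=t_0<t_1<\dots<t_k<T$.

(i) The space of valid moment functions is
\[
\cK_1^k=\sum\cI_{1,t_1}\,\cI_{t_1+1,t_2}\cdots\cI_{t_{k-1}+1,t_k}\,\cK^0_{t_k+1}.
\]

(ii) Its dimension is
$\sum\big(2^{T-t_k}-2(T-t_k)\big)\prod_{j=1}^k e_{t_{j-1}+1,t_j}$.

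(iii) If $x_2'\beta,\dots,x_T'\beta$ are distinct, the dimension is the
coefficient of $z^T$ in
\[
\frac{2z^{3k+3}(1+3z-2z^2)^k}{(1-2z)(1-z)^{2k+2}},
\]
and it is positive if and only if $T\geq3k+3$. If they are all equal, as in the
model without covariates, the dimension is
$2^T-2\sum_{i=0}^{2k+1}\binom{T-1}{i}$, and it is positive if and only if
$T\geq2k+3$.
\end{theorem}

\textbf{Proof:} After clearing denominators, Lemma 1 in the appendix shows that
$\cI_{i,j}$ has codimension $d_{i,j}$ in $\cL_{i,j}$ and that $\cK_i^0$ has
codimension $2(T-i+1)$ in $\cL_{i,T}$. This settles (i) and (ii) when $k=0$ or
$T=1$. For $k\geq1$ and $T\geq2$ we will show that
\begin{equation}\label{rec}
\cK_1^k=\sum_{t=1}^{T-1}\cI_{1,t}\,\cK_{t+1}^{k-1},\qquad
\dim\cK_1^k=\sum_{t=1}^{T-1}e_{1,t}\dim\cK_{t+1}^{k-1}.
\end{equation}
Parts (i) and (ii) follow by iterating (\ref{rec}).

Each product in (\ref{rec}) is valid. If $\alpha_1=\dots=\alpha_{t+1}$, its
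first factor vanishes. Otherwise $(\alpha_{t+1},\dots,\alpha_T)$ has at most
$k-1$ breaks and its second factor vanishes.

Conversely, let $M\in\cK_1^k$. We claim that for $1\leq t<T$,
\begin{equation}\label{free}
M\big(\rho_1(A),\dots,\rho_{t-1}(A),\,r,\,R_{t+1}(\alpha),\dots,R_T(\alpha)\big)=0
\end{equation}
for all $A>0$, all $r\in\R$ and all $(\alpha_{t+1},\dots,\alpha_T)$ with at most
$k-1$ breaks. Let $c=(1+u_tA_{t+1})/(1+Bu_tA_{t+1})$. Completing the path with
$A_1=\dots=A_t=A$ gives (\ref{free}) at $r=cA$. For $t=1$ this proves the claim,
because $A$ is arbitrary and enters nowhere else. For $t>1$, apply the claim for
$t-1$ with $\alpha_t=\alpha_{t+1}$ and with $\rho_{t-1}(A)$ as the free
argument. This gives (\ref{free}) at $r=cA_{t+1}$. The left side of (\ref{free})
is affine in $r$, so it vanishes for all $r$ when $A\neq A_{t+1}$. The remaining
case follows by continuity.

Let $\cU_t=\cI_{1,t}\cL_{t+1,T}$ and $\cV_t=\cL_{1,t}\cK^{k-1}_{t+1}$, so that
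$\{0\}=\cU_0\subset\cU_1\subset\dots\subset\cU_{T-1}$. Products over disjoint
sets of variables are tensor products. Hence (\ref{free}) says that
$M\in\cU_{t-1}+\cV_t$, and
\[
\cU_t\cap\cV_t=\cI_{1,t}\,\cK_{t+1}^{k-1},\qquad
\cU_{t-1}\cap\cV_t=\cI_{1,t-1}\,\cL_{t,t}\,\cK_{t+1}^{k-1}.
\]
Taking $t=T-1$ and $r=\rho_{T-1}(A)$ in (\ref{free}), with $\alpha_T$ arbitrary,
also shows that $\cK_1^k\subset\cU_{T-1}$.

If $M\in\cK_1^k\cap\cU_t$, write $M=M'+M''$ with $M'\in\cU_{t-1}$ and
$M''\in\cV_t$. Then $M''\in\cU_t\cap\cV_t$, so $M''$ is valid, and hence so is
$M'$. Therefore
\[
\cK_1^k\cap\cU_t=(\cK_1^k\cap\cU_{t-1})+(\cU_t\cap\cV_t).
\]
The two summands intersect in $\cU_{t-1}\cap\cV_t$. So the step from $t-1$ to
$t$ raises the dimension by
$(\dim\cI_{1,t}-2\dim\cI_{1,t-1})\dim\cK_{t+1}^{k-1}
=e_{1,t}\dim\cK_{t+1}^{k-1}$. This proves (\ref{rec}).

For (iii), note that
$\sum_{s\geq1}(2^s-2s)z^s=2z^3/((1-2z)(1-z)^2)$. With distinct indices,
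$e_{i,j}$ equals $0,0,1$ for $\ell=1,2,3$ and $2\ell-3$ for $\ell\geq4$. This
sequence has generating function $z^3(1+3z-2z^2)/(1-z)^2$. With equal indices,
$e_{i,j}=\ell-1$, which has generating function $z^2/(1-z)^2$. In both cases the
sum in (ii) is a convolution of nonnegative sequences, which gives the first
formula and the two thresholds. The second formula follows from
\[
\frac{2z^{2k+3}}{(1-2z)(1-z)^{2k+2}}
=2\sum_{i\geq2k+2}\Big(\frac{z}{1-z}\Big)^{i+1}.
\]
Q.E.D.\medskip

Remark 1: For $k=0$ the dimension is Kruiniger's $2^T-2T$, with or without
covariates. He found that the two counts differ when there are two lags. With
breaks they already differ with one lag. For $k=1$ and $T=5,6,7$ the dimensions
are $0,2,18$ with distinct indices and $2,12,44$ without covariates.

Remark 2: The shortest factors are explicit. Let
\begin{align*}
\Delta_1&=\sum_{\rm cyc}(u_2-u_3)(R_1-Bu_1R_2R_3),\\
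D_1&=u_1(R_2-R_3)-u_2(R_1-R_3)+Bu_1u_2R_3(R_2-R_1),
\end{align*}
where the sum runs over the cyclic permutations of $(1,2,3)$. Define $\Delta_t$
and $D_t$ in the same way for $(t,t+1,t+2)$. At $R_t=\rho_t(A)$ we have
\[
B(u_2-u_3)R_2R_3=R_3(1+u_2A)-R_2(1+u_3A),\qquad R_t-A+Bu_tAR_t=u_tA^2 .
\]
Multiplying the first identity by $u_1$ and summing cyclically gives
$\Delta_1=0$. The second identity gives $D_1(\rho_1(A),\rho_2(A),A)=0$. Hence,
for $T=3k+3$ and every $\theta$, including $\gamma=0$, the polynomial
\begin{equation}\label{short}
M=\Delta_1\Delta_4\cdots\Delta_{3k-2}\,D_{3k+1}
\end{equation}
defines a valid moment function. Its last factor is one of the three-period
functions of Kitazawa (2022) and Honor\'{e} and Weidner (2020). Products that
have mean zero whichever of several restrictions holds have been used for
invalid instruments by Sun, Liu and Tchetgen Tchetgen (2023).

Remark 3: Strict exogeneity of the breaks is needed. Suppose that one break may
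be triggered by past outcomes, and that $m$ is valid and does not depend on
$y_{t+1},\dots,y_T$. Compare a constant effect with one that changes just before
period $t$ if and only if $(y_1,\dots,y_{t-1})=v$. The two means of $m$ differ by
a nonzero multiple of $m(v,1)-m(v,0)$, so $m$ does not depend on $y_t$ either.
By backward induction $m$ is constant, and hence zero.

\section{Some results on identification and estimation}

A valid moment function need not identify $\theta$. At a false parameter value
the conditional mean of (\ref{short}) can have either sign, so the contributions
of individuals with different breaks may cancel. Moreover, if nobody has a
break, every factor of (\ref{short}) vanishes at the true value, and the
Jacobian can be singular. This section deals with both problems.\medskip

\noindent\textbf{Assumption 1} \emph{We observe $n$ i.i.d.\ individuals. The law
of $Z=(Y_0,X)$ is fixed but unknown, and $X$ has bounded support and a Lebesgue
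density on $\R^{qT}$. The parameter space $\Theta$ is compact, is the closure of
its interior, and contains no point with $\beta=0$.}\medskip

The value $\gamma=0$ is allowed. Let $\Pi_k$ be the set of all conditional
distributions $\pi(\cdot|z)$ on $\cA_k$, with the distance
$E\|\pi(\cdot|Z)-\tilde\pi(\cdot|Z)\|_{TV}$. A data generating process is a
point $(\theta_0,\pi)$ of $\Theta\times\Pi_k$.

As in Dom\'{\i}nguez and Lobato (2004), we use a continuum of instruments. Let
$K(z,\tilde z)=1\{y_0=\tilde y_0\}e^{-|x-\tilde x|}$. For a vector $m_\theta$ of
moment functions put
\[
G(\theta)=E[m_\theta(Y,Z)K(Z,\cdot)],\qquad
\hat G(\theta)=\frac1n\sum_{i=1}^n m_\theta(Y_i,Z_i)K(Z_i,\cdot).
\]
We use the norm of the Hilbert space with reproducing kernel $K$, so that
\[
\|\hat G(\theta)\|^2=\frac1{n^2}\sum_{i,l}
m_\theta(Y_i,Z_i)'m_\theta(Y_l,Z_l)K(Z_i,Z_l).
\]
The \emph{GMM estimator} based on $m_\theta$ minimizes this over $\Theta$. For
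each $y_0$ the Hilbert space is the Sobolev space of order $(qT+1)/2$. Hence,
for smooth $\psi$,
\begin{equation}\label{test}
|E[m_\theta'\psi(Z)]|\leq C_\psi\|G(\theta)\|,
\end{equation}
where $C_\psi$ depends only on bounds for finitely many derivatives of $\psi$ on
a fixed open ball containing the support of $X$. In particular, $G(\theta)=0$ if
and only if $E[m_\theta|Z]=0$ a.s.

\begin{theorem}
Let Assumption 1 hold and let $k\geq1$.

(i) If $T\leq3k+2$, then for every nonempty open $U\subset\Theta\times\Pi_k$,
every sequence of estimators $\hat\theta$ and every $L>0$,
\[
\liminf_{n\to\infty}\ \sup_{(\theta_0,\pi)\in U}
\Pr(\sqrt n\,|\hat\theta-\theta_0|>L)\geq1/2 .
\]

(ii) If $T\geq3k+3$, let $\hat\theta$ be the GMM estimator based on
(\ref{short}) and the first $3k+3$ periods. There is an open set
$U\subset\Theta\times\Pi_k$, whose section at every $\theta_0$ is dense in
$\Pi_k$, on which $\theta_0$ is the only zero of $G$ in $\Theta$. The error
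$\sqrt n(\hat\theta-\theta_0)$ is bounded in probability locally uniformly on
$U$. It is asymptotically normal with mean zero at the points of $U$ with
$\theta_0$ in the interior of $\Theta$.
\end{theorem}

The proof is in the appendix. We now remove the restriction to a generic set, at
the cost of a longer panel. We cut the first $8J$ periods into $J=2k+1$ blocks
of eight. Every individual's effect is then constant on a majority of the
blocks, although we do not know which ones. This resembles the majority rule for
invalid instruments (Kang, Zhang, Cai and Small, 2016), except that the majority
differs from one individual to the next.

We describe the first block; the others are obtained by shifting time. Fix
$y_4=1-y_0$ and $y_8=y_0$, and let $F=\{1,2,3,5,6,7\}$. For a function
$w\in\R^{64}$ of $(y_t)_{t\in F}$, define the polynomial
\begin{equation}\label{num}
P_\theta[w](A)=\sum_{y}w(y)\,\omega_\theta(y)
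\prod_{t\in F}(A+u_tA^2)^{y_t}(1+Bu_tA)^{1-y_t},
\end{equation}
where now
$\omega_\theta(y)=\exp(\sum_{t\in F}y_tx_t'\beta+\gamma\sum_{t=1}^8y_{t-1}y_t)$.
If $A_1=\dots=A_8=A$, the conditional mean of
$w\cdot1\{Y_4=1-y_0,\,Y_8=y_0\}$ is a positive multiple of $P_\theta[w](A)$.

Let $W$ be the $62$-dimensional space of functions $w$ that vanish at
$(0,\dots,0)$ and $(1,\dots,1)$. The coefficients of $A^0$ and $A^{12}$ show
that $P_\theta[w]=0$ implies $w\in W$. Let $H_\theta$ be the $13\times64$ matrix
that maps $w$ to
\[
P_\theta[w](1),\ \dots,\ P_\theta[w](7),\qquad
P_\theta[w](-1/u_t)/(1-B)\quad(t\in F).
\]
At $A=-1/u_t$ each term of (\ref{num}) is zero or has the factor $1-B$. We
cancel this factor, so that $H_\theta$ is analytic in $(\theta,x)$ also at
$B=1$. If the $u_t$ are distinct and $H_\theta w=0$, then $P_\theta[w]$ has $13$
roots and is therefore zero.

Let $\mu_\theta(y_1,y_2,y_3)$ be the coefficient of
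$R_1^{y_1}R_2^{y_2}R_3^{y_3}$ in $\Delta_1$, divided by
$\exp(\sum_{t=1}^3y_tx_t'\beta+\gamma\sum_{t=1}^4y_{t-1}y_t)$. Define
$\tilde\mu_\theta(y_5,y_6,y_7)$ from $\Delta_5$ in the same way. Let $N_\theta$
be the $64\times80$ matrix formed by the columns of
\begin{equation}\label{proj}
\det(H_\theta H_\theta')\,I-H_\theta'\,{\rm adj}(H_\theta H_\theta')\,H_\theta
\end{equation}
and the functions $\mu_\theta\cdot1\{(y_5,y_6,y_7)=v\}$ and
$\tilde\mu_\theta\cdot1\{(y_1,y_2,y_3)=v\}$, $v\in\{0,1\}^3$. The columns of
(\ref{proj}) lie in $\ker H_\theta$, and they span it when $H_\theta$ has rank
$13$. The matrix $N_\theta$ is analytic in $(\theta,x)$. By Remark 2 and
continuity, each of its columns $w$ satisfies $P_\theta[w]=0$ for all
$(\theta,x)$. We write $N_{j,\theta}$ for this matrix in block $j$.

Let $\iota$ indicate that $Y_0,Y_4,Y_8,\dots,Y_{8J}$ alternate. For
$0\leq r\leq k$, let $m^{(r)}_\theta$ be the vector of all products
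$\iota\prod_{j=1}^Jw_j$, with $w_j$ evaluated at the outcomes of block $j$, in
which $r+1$ of the $w_j$ are columns of $N_{j,\theta}$ and the others are among
the $62$ indicators of single outcomes that span $W$. Let $G_r$, $\hat G_r$ and
$\hat\theta_r$ be the corresponding moments and GMM estimator. In the spirit of
Andrews (1999), let $\hat r$ be the smallest $r$ with
$\|\hat G_r(\hat\theta_r)\|\leq n^{-1/4}$, and let $\hat r=k$ if there is none.

\begin{theorem}
Let Assumption 1 hold, and let $k\geq1$ and $T\geq16k+8$.

(i) For every $(\theta_0,\pi)\in\Theta\times\Pi_k$, $\theta_0$ is the only zero
of $G_k$ in $\Theta$, and hence is identified.

(ii) For every $\pi\in\Pi_k$ and every $\theta_0$ in the interior of $\Theta$,
$\sqrt n(\hat\theta_{\hat r}-\theta_0)$ is asymptotically normal with mean zero.

(iii) Fix $L>0$, and take suprema over all $\theta_0\in\Theta$ and all
$\pi\in\Pi_k$ that are supported on $[-L,L]^T$. There are $c,C>0$ such that for
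all $n$,
\[
c\,n^{-1/(4k+2)}\leq\inf_{\hat\theta}\,\sup E|\hat\theta-\theta_0|
\leq\sup E|\hat\theta_k-\theta_0|\leq C\,n^{-1/(4k+2)} .
\]
The lower bound holds for every fixed $T$.
\end{theorem}

In the proofs we write $\theta=\theta_0+\delta h$ and call $(\theta_0,h,\delta)$
\emph{admissible} if $|h|=1$, $\delta\geq0$ and $\theta_0,\theta\in\Theta$. The
admissible triples form a compact set. For a smooth function $f_\theta$ we put
\[
f^\delta=\int_0^1\partial_hf_{\theta_0+s\delta h}\,ds .
\]
This is smooth in $(\theta_0,h,\delta)$. It equals
$(f_\theta-f_{\theta_0})/\delta$ if $\delta>0$ and $\partial_hf_{\theta_0}$ if
$\delta=0$.\medskip

\textbf{Proof:} For given $z$, define a multilinear form on $W^J$ by
\[
\Phi(w_1,\dots,w_J)=E\Big[\iota\prod_jw_j\ \Big|\ Z=z\Big].
\]
It is not zero, because every history has positive probability. Let
$W_j^0\subset W$ be the column span of $N_{j,\theta_0}$. Given $\alpha$, the
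expectation is a product over blocks, because $\iota$ fixes the outcomes at
their ends. A block contributes zero if its effect is constant and
$w_j\in W_j^0$. At most $k$ blocks contain a break. Hence $\Phi$ vanishes
whenever $k+1$ of its arguments lie in the spaces $W_j^0$, and so
$G_k(\theta_0)=0$.

We first show (i) and the upper bound in (iii). Take an admissible triple. Let
$C_j$ be the matrix $[N_{j,\theta_0},N_j^\delta]$ without the two zero rows that
correspond to $(0,\dots,0)$ and $(1,\dots,1)$, and let $\tau_j=\det(C_jC_j')$.
By Lemma 2 in the appendix, $\tau_j>0$ a.s. Let $v\in W$ equal one at the other
$62$ outcomes. Since $\tau_jv=C_jC_j'\,{\rm adj}(C_jC_j')v$, we can write
\[
\delta\tau_jv=N_{j,\theta_0}b_j+N_{j,\theta}\tilde b_j ,
\]
where $b_j$ and $\tilde b_j$ are smooth in $(x,\theta_0,h,\delta)$.

Multiply these $J$ identities together, multiply by $\iota$ and take
expectations. The right side becomes a sum of $2^J$ terms. Those with at least
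$k+1$ factors of the first kind are zero. As $J=2k+1$, every other term has at
least $k+1$ factors of the second kind. Such a term has the form
$E[m_\theta^{(k)\prime}\psi(Z)]$, where the derivatives of $\psi$ are bounded on
the ball uniformly over admissible triples. By (\ref{test}),
\begin{equation}\label{sep}
|\theta-\theta_0|^{2k+1}\,E\Big[\Phi(v,\dots,v)\prod_j\tau_j\Big]
\leq C\|G_k(\theta)\| .
\end{equation}
The expectation on the left is positive, which proves (i).

If the effects are bounded by $L$, then $\Phi(v,\dots,v)$ is bounded away from
zero. So is $E\prod_j\tau_j$, which is a positive continuous function of the
admissible triple and does not involve $\pi$. Hence
$|\hat\theta_k-\theta_0|^{2k+1}\leq C\|G_k(\hat\theta_k)\|$. Lemma 3 and
Jensen's inequality give the upper bound in (iii).

Next we show (ii). Let $r\geq0$ be the smallest integer with $G_r(\theta_0)=0$.
The entries of $m^{(s+1)}_\theta$ are linear combinations of those of
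$m^{(s)}_\theta$, with coefficients that are functions of $Z$. So
$G_s(\theta)=0$ implies $G_k(\theta)=0$, and then $\theta=\theta_0$ by (i). It
follows that $\theta_0$ is the only zero of $G_r$, and that $\|G_s\|$ is bounded
away from zero on $\Theta$ for $s<r$. By Lemma 3, $\Pr(\hat r=r)\to1$, and it
remains to prove that $\partial_hG_r(\theta_0)\neq0$ for every unit vector $h$.

Suppose that $\partial_hG_r(\theta_0)=0$. The following statements then hold for
almost every $z$. Take any vectors $b_1,\dots,b_J$ and put
$n_j=N_{j,\theta_0}b_j$ and $\dot n_j=(\partial_hN_{j,\theta_0})b_j\in W$. For
$S\subset\{1,\dots,J\}$, let $\varphi(S)$ be the value of $\Phi$ with arguments
$n_j$ for $j\in S$ and $\dot n_j$ for $j\notin S$. Apply the zero derivative to
the product that has $N_{j,\theta}b_j$ in the blocks of $S$ and the fixed
functions $\dot n_j$ in the other blocks. This gives
\[
\sum_{i\in S}\varphi(S\setminus\{i\})=0\quad\text{whenever }|S|=r+1 .
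\]
Expanding the squares verifies the identity
\[
\sum_{|S|=r+1}\Big(\sum_{i\in S}\varphi(S\setminus\{i\})\Big)^2
=\sum_{|S|=r-1}\Big(\sum_{i\notin S}\varphi(S\cup\{i\})\Big)^2
+(J-2r)\sum_{|S|=r}\varphi(S)^2 .
\]
Since $J>2r$, it follows that $\varphi(S)=0$ whenever $|S|=r$. This step is the
classical full rank property of inclusion matrices (Gottlieb, 1966).

Now let $|S|=r$, with $w_j\in W_j^0$ for $j\in S$ and $w_j\in W$ for
$j\notin S$. For $j\in S$ choose $b_j$ with $n_j=w_j$. For $j\notin S$ choose
$b_j$ with $w_j-\dot n_j\in W_j^0$, which is possible by Lemma 2 with
$\delta=0$. Because $G_r(\theta_0)=0$, the form $\Phi$ vanishes whenever $r+1$
arguments lie in the $W_j^0$. Therefore $\Phi(w_1,\dots,w_J)=\varphi(S)=0$. For
$r\geq1$ this says that $G_{r-1}(\theta_0)=0$, and for $r=0$ that $\Phi=0$. Both
are false, which proves (ii).

Finally we show the lower bound in (iii). Let $\theta_0$ be an interior point,
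and obtain $\theta_1$ by adding a small $\delta>0$ to the first element of
$\beta_0$. Let $\xi_t$ be the first element of $x_t$, and let
$V,\tilde V\in\R^{T-1}$ be as in Lemma 4 and independent of $Z$. Use the effects
\[
\alpha_t=\delta\sum_{s<t}(\xi_{s+1}-\xi_s)V_s\ \text{ under }\theta_1,\qquad
\alpha_t=\delta\xi_1+\delta\sum_{s<t}(\xi_{s+1}-\xi_s)\tilde V_s
\ \text{ under }\theta_0 .
\]
Both paths lie in $\cA_k\cap[-L,L]^T$ if $\delta$ is small. In both models the
index $x_t'\beta+\alpha_t$ equals
$x_t'\beta_0+\delta\xi_1+\sum_{s<t}(\xi_{s+1}-\xi_s)\eta_s$, with
$\eta=\delta(V+\mathbf1)$ in the first and $\eta=\delta\tilde V$ in the second.

These two vectors have the same moments up to order $2k$. A Taylor expansion in
$\eta$ shows that the conditional probabilities of each history differ by
$O(\delta^{2k+1})$, uniformly in $z$. The probabilities are bounded away from
zero, so the $\chi^2$ divergence for one individual is $O(\delta^{4k+2})$. For
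$\delta=c\,n^{-1/(4k+2)}$ with $c$ small, the two laws of the sample are at total
variation distance at most $1/2$. Under one of them, any given estimator errs by
at least $\delta/2$ with probability at least $1/4$. Q.E.D.\medskip

Remark 4: Parts (i) and (ii) and the upper bound use only that each individual's
effect is constant on $k+1$ of the blocks. In the other $k$ blocks it may change
in every period.

Remark 5: The convergence in (ii) is pointwise, and (iii) shows that it cannot
be uniform. The lower bound comes from breaks that shrink with $n$, so the normal
approximation may be poor when breaks are small. Heinrich and Kahn (2018) found
the same contrast for finite mixtures, also by matching moments.

Remark 6: Without covariates, (i) and (ii) hold for $\gamma$ in a compact
interval as soon as $T\geq6k+3$. Use blocks of three periods, and let $\iota$
indicate that $Y_0,Y_3,\dots,Y_{3J}$ alternate. In a block with initial value
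$c$, let $W$ consist of the functions of the first two outcomes that are
supported on $(c,1-c)$ and $(1-c,c)$. Take $v=(1,1)'$ and the column
$N_\gamma=(1,-e^\gamma)'$ that comes from Cox (1958). The conclusion of Lemma 2
is then immediate, and the rest of the proof is unchanged.

Remark 7: The number $3k+3$ is sharp by Theorems 1 and 2. We do not claim that
$16k+8$ is minimal. The estimators in Theorem 3 discard many histories, and we
make no claim about their efficiency. Assumption 1 excludes discrete covariates
and time dummies, whereas Theorem 1 covers them.

\appendix
\section{Appendix}

Let $\cP_m$ be the space of polynomials in $A$ of degree at most $m$. Suppose
that $f$ and $g$ are coprime and that the larger of their degrees is
$e\leq m+1$. The solutions of $fv+gw=0$ in $\cP_m\times\cP_m$ are
$(v,w)=(gs,-fs)$ with $s\in\cP_{m-e}$. Counting dimensions gives
\begin{equation}\label{bez}
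f\cP_m+g\cP_m=\cP_{m+e}.
\end{equation}
We also use repeatedly that a real analytic function that is not identically
zero vanishes only on a Lebesgue null set.

\begin{lemma}
Let $B,u_1,\dots,u_\ell>0$ with $B\neq1$, and let $V_t$ be the span of
$1+Bu_tA$ and $A+u_tA^2$. Then $V_1\cdots V_\ell$ has dimension $\ell+1$, $2\ell$
or $2\ell+1$ according as the $u_t$ take one, two or at least three values.
Moreover, $\cP_1V_1\cdots V_\ell=\cP_{2\ell+1}$.
\end{lemma}

\textbf{Proof:} The two generators of $V_t$ are coprime, so
$V_t\cP_m=\cP_{m+2}$ for $m\geq1$ by (\ref{bez}). This proves the last claim.
The case of one value holds because the powers of a nonconstant rational
function are linearly independent.

In the other cases, relabel so that $u_1,u_2,u_3$ are distinct, using an
auxiliary third value if only two occur. The space $V_i$ is the kernel of the
functional $\lambda_i$ on $\cP_2$ that takes the values $(Bu_i^2,-u_i,1)$ at
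$(1,A,A^2)$. These three functionals are linearly independent. Let $q_1,q_2,q_3$
be the dual basis, so that $V_i$ is spanned by the two $q$'s other than $q_i$.

The homogeneous relations among $q_1,q_2,q_3$ are the multiples of one quadratic
form, namely $\Gamma(\lambda)=\lambda(1)\lambda(A^2)-\lambda(A)^2$ written in
the coordinates $z_i=\lambda(q_i)$. The coefficient of $z_i^2$ in $\Gamma$ is
$\Gamma(\lambda_i)=(B-1)u_i^2\neq0$.

The space $V_1V_2V_3$ is spanned by the seven cubic monomials in the $q$'s that
are not cubes. The product of $\Gamma$ and a nonzero linear form always contains
a cube, so these monomials are linearly independent. Thus $V_1V_2V_3=\cP_6$, and
with at least three values $V_1\cdots V_\ell=\cP_{2\ell}$.

Suppose that only $u_1$ and $u_2$ occur, with multiplicities $n_1$ and $n_2$.
Then the product is spanned by the $(n_1+1)(n_2+1)$ monomials of degree $\ell$
that have degree at most $n_1$ in $q_2$ and at most $n_2$ in $q_1$. Since
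$\Gamma$ has degree two in each variable, the relations among them form a space
of dimension $(n_1-1)(n_2-1)$. The difference is $2\ell$. Q.E.D.

\begin{lemma}
For every admissible $(\theta_0,h,\delta)$, each $y_0$ and Lebesgue almost every
$(x_1,\dots,x_8)$, the columns of $N_{\theta_0}$ and $N^\delta$ together span
$W$.
\end{lemma}

\textbf{Proof:} The weight $\omega_{\theta_0}$ is the product of a function of
$(y_1,y_2,y_3)$ and a function of $(y_5,y_6,y_7)$. So (\ref{num}) factorizes
when $w$ is such a product. Let $f(A)$ and $g(A)$ be the factors, computed at
$\theta_0$, that belong to $\mu^\delta$ and $\tilde\mu^\delta$. Because
$\Delta_1$ has only linear and quadratic terms, $f/A$ and $g/A$ lie in $\cP_4$.
The polynomial $f$ depends only on $x_1,\dots,x_4$, and $g$ only on
$x_5,\dots,x_8$.\medskip

\emph{Step 1: for almost every $x$, $f/A$ and $g/A$ are coprime and have degree
four.} Write $h=(h_\beta,h_\gamma)$ and
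\[
s_y=\sum_{t=1}^3y_tx_t'h_\beta+h_\gamma\sum_{t=1}^4y_{t-1}y_t,\qquad
\phi(s)=\frac{e^{-\delta s}-1}{\delta},
\]
with $\phi(s)=-s$ if $\delta=0$. The function $\phi$ is strictly decreasing. The
coefficients of $A$ and $A^5$ in $f$ are nonzero multiples of
\begin{equation}\label{ends}
\begin{aligned}
&(u_2-u_3)\phi(s_{100})+(u_3-u_1)\phi(s_{010})+(u_1-u_2)\phi(s_{001}),\\
&u_1(u_2-u_3)\phi(s_{011})+u_2(u_3-u_1)\phi(s_{101})+u_3(u_1-u_2)\phi(s_{110}),
\end{aligned}
\end{equation}
where the $u_t$ are evaluated at $\theta$. To see this for $\delta>0$, note that
$\mu_{\theta_0}$ contributes nothing to $f$, that the ratio of the weights at
$\theta_0$ and $\theta$ is $e^{-\delta s_y}$, and that the three coefficients in
each line sum to zero. The case $\delta=0$ follows by continuity.

The vector $x_4$ enters (\ref{ends}) only through $u_3$, which can take any
positive value because $\beta\neq0$. If a line of (\ref{ends}) is identically
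zero in $x$, its slope and intercept in $u_3$ both vanish. Its three values of
$s_y$ must then be equal for all $x$. This forces $h_\beta=0$. Comparing the
first and third values then gives $h_\gamma(y_0-y_4)=0$, so $h_\gamma=0$, which
contradicts $|h|=1$. The same argument applies to $g$.

We can therefore choose $x$ so that $f/A$ and $g/A$ have degree four and no root
at zero. Add a vector $\xi$ to each of $x_1,\dots,x_4$. This leaves $g$
unchanged, and it leaves $\mu_\theta$ unchanged for every $\theta$. So it
replaces $f(A)$ by $f(e^{\xi'\beta_0}A)$. As $\beta_0\neq0$, some $\xi$
separates the roots of $f/A$ from those of $g/A$. Their resultant and leading
coefficients are thus analytic functions of $x$ that are not identically zero.
\medskip

\emph{Step 2: the span.} From now on all quantities are evaluated at $\theta_0$.
Take $x$ as in Step 1 and with distinct $u_t$. Let $W^*\subset W$ consist of the
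functions
\[
\mu^\delta\cdot v(y_5,y_6,y_7)+\tilde\mu^\delta\cdot\tilde v(y_1,y_2,y_3),
\]
with $v$ and $\tilde v$ arbitrary. They lie in the column span of $N^\delta$.

It suffices to show that $\dim HW^*=11$. Indeed, $\ker H\subset W$ and $W$ has
codimension two, so ${\rm rk}(H)=\dim HW+2$. As ${\rm rk}(H)\leq13$, it then
follows that ${\rm rk}(H)=13$ and $HW=HW^*$. Hence $W=\ker H+W^*$, and $\ker H$
is spanned by the columns of (\ref{proj}).

If $B\neq1$, then $Hw$ and $P[w]$ determine each other. By Lemma 1 and
(\ref{bez}), $P[W^*]=f\cP_6+g\cP_6=A\cP_{10}$, which has dimension $11$.

If $B=1$, identify $w$ with $M(R)=\sum_yw(y)\omega(y)\prod_{t\in F}R_t^{y_t}$.
Then
\[
P[w](A)=M(A,\dots,A)\prod_{t\in F}(1+u_tA).
\]
So the first seven entries of $Hw$ are equivalent to the polynomial
$M(A,\dots,A)$. The entry indexed by $t\in F$ is a nonzero multiple of the value
of $M$ at the point with $R_t=0$ and all other coordinates equal to $-1/u_t$.

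Write $f=f_0\prod_{t=1}^3(1+u_tA)$ and $g=g_0\prod_{t=5}^7(1+u_tA)$. By Step 1,
$f_0/A$ and $g_0/A$ are coprime of degree one, $f_0(-1/u_t)\neq0$ for $t=5,6,7$,
and $g_0(-1/u_t)\neq0$ for $t=1,2,3$. On $W^*$ the polynomial $M(A,\dots,A)$
ranges over $f_0\cP_3+g_0\cP_3=A\cP_4$, which has dimension five.

Now multiply the polynomial of $\mu^\delta$ by $(R_5-R_6)(1+u_6R_7)$. For this
element of $W^*$, all entries of $Hw$ vanish except the one indexed by $5\in F$,
which is a nonzero multiple of $f_0(-1/u_5)(u_5-u_6)$. Permuting indices and
exchanging the two triples gives the same for every $t\in F$. Thus
$\dim HW^*=5+6=11$. Q.E.D.

\begin{lemma}
Let Assumption 1 hold, let $m_\theta$ be smooth in $(\theta,x)$ on
$\R^{q+1}\times\R^{qT}$, and let $G(\theta_0)=0$. Then
$E\sup_\Theta\|\hat G-G\|$ and $E\|G(\hat\theta)\|$ are at most $C/\sqrt n$, where
$C$ does not depend on $(\theta_0,\pi)$. If moreover $\theta_0$ is an interior
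point, is the only zero of $G$ in $\Theta$, and $\partial_hG(\theta_0)\neq0$ for
all $h\neq0$, then $\sqrt n(\hat\theta-\theta_0)$ is asymptotically normal with
mean zero.
\end{lemma}

\textbf{Proof:} The argument is standard. On a ball containing $\Theta$, each
$\theta$-derivative of $\hat G-G$ is an average of bounded, centered, i.i.d.\
elements of a Hilbert space, so its mean squared norm is at most $C/n$.
Sobolev's inequality in $\theta$ gives the first bound, and the same bound for
the derivatives. Since $\|\hat G(\hat\theta)\|\leq\|\hat G(\theta_0)\|$, we have
$\|G(\hat\theta)\|\leq2\sup_\Theta\|\hat G-G\|$, which gives the second bound.

Under the further conditions, $\|G(\theta)\|\geq c|\theta-\theta_0|$ on
$\Theta$, so $\hat\theta-\theta_0=O_p(n^{-1/2})$. Let $\dot G$ be the derivative
of $G$ at $\theta_0$ and $\dot G^*$ its adjoint. Expanding the first-order
condition gives
\[
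\sqrt n(\hat\theta-\theta_0)
=-(\dot G^*\dot G)^{-1}\sqrt n\,\dot G^*\hat G(\theta_0)+o_p(1).
\]
Here $\dot G^*\hat G(\theta_0)$ is an average of bounded i.i.d.\ vectors with
mean zero, so the central limit theorem applies. Q.E.D.

\begin{lemma}
For all $d,k\geq0$ there are finitely supported random vectors
$V,\tilde V\in\R^d$, each with at most $k$ nonzero coordinates, such that
$V+\mathbf1$ and $\tilde V$ have the same mixed moments up to order $2k$. Here
$\mathbf1=(1,\dots,1)'$.
\end{lemma}

\textbf{Proof:} Let $S_k$ be the set of vectors with at most $k$ nonzero
coordinates. Map $S_k$ and $S_k+\mathbf1$ to their vectors of monomials of
degree at most $2k$. We must show that the convex hulls of the two images meet.
If they do not, they can be properly separated (Rockafellar, 1970, Theorem
11.3). So it suffices to prove the following: a polynomial $Q$ of degree at most
$2k$ that is nonnegative on $S_k$ and nonpositive on $S_k+\mathbf1$ vanishes on
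both sets.

This is clear if $k=0$ or $d=0$, and we use induction on $k$. Fix $i$ and write
$Q(v)=\sum_mv_i^mQ_m(v_{-i})$. Let
$\Sigma=S_{k-1}\cup(S_{k-1}+\mathbf1)\subset\R^{d-1}$. For $v_{-i}\in\Sigma$,
the sign restriction on $Q$ holds for every real $v_i$.

Suppose that some $Q_m$ with $m\geq1$ does not vanish on $\Sigma$, and take the
largest such $m$. If $m$ is odd, letting $v_i\to\pm\infty$ gives a
contradiction. If $m$ is even, $Q_m$ inherits the sign restrictions and has
degree at most $2k-2$, which contradicts the induction hypothesis. So $Q$ does
not depend on $v_i$ when $v_{-i}\in\Sigma$. Changing one coordinate at a time
shows that $Q=Q(0)$ on $S_k$ and $Q=Q(\mathbf1)$ on $S_k+\mathbf1$.

Every monomial of $Q-Q(0)$ therefore involves more than $k$ variables. Thus the
derivative of $s\mapsto Q(s\mathbf1)$ has a zero of order at least $k$ at $s=0$,
and likewise at $s=1$. Its degree is at most $2k-1$, so it is zero. Hence
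$0\leq Q(0)=Q(\mathbf1)\leq0$. Q.E.D.\bigskip

\emph{Proof of Theorem 2(i):}\medskip

Choose $(\theta_0,\pi)\in U$ with $\theta_0$ in the interior of $\Theta$ and
$\gamma_0\neq0$. By Theorem 1, the vectors $p_{y_0}(\cdot,x,\theta_0,\alpha)$,
$\alpha\in\cA_k$, span $\R^{2^T}$ when the indices are distinct. For each $y_0$,
choose paths $\alpha^1,\dots,\alpha^{2^T}$ that give a basis at one such $x$.
Let $\bar P(z,\theta)$ have columns $p_{y_0}(\cdot,x,\theta,\alpha^g)$. By
analyticity, $\bar P(Z,\theta_0)$ is nonsingular a.s.

Let $\pi_0$ be the mixture of $\pi$, with weight $1-\varepsilon$, and the
uniform distribution on these paths. Take $\varepsilon>0$ so small that
$(\theta_0,\pi_0)\in U$. Let $p_\theta(z)$ be the vector of probabilities of the
histories given $z$ under $(\theta,\pi_0)$, and put
\[
\lambda_\theta(z)=\bar P(z,\theta)^{-1}\big(p_{\theta_0}(z)-p_\theta(z)\big).
\]
The entries of $\lambda_\theta(z)$ sum to zero, because the columns of $\bar P$
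sum to one. For almost every $z$ they tend to zero as $\theta\to\theta_0$.

Let $E_\theta$ be the set of $z$ at which $\lambda_\theta(z)$ is defined and has
no entry larger than $\varepsilon2^{-T}$ in absolute value. On $E_\theta$,
obtain $\pi_\theta$ from $\pi_0$ by adding the $g$-th entry of
$\lambda_\theta(z)$ to the mass at $\alpha^g$. Elsewhere let $\pi_\theta=\pi_0$.
As $\theta\to\theta_0$, we have $\pi_\theta\to\pi_0$ and
$\Pr(Z\in E_\theta)\to1$.

On $E_\theta$, the processes $(\theta,\pi_\theta)$ and $(\theta_0,\pi_0)$ give
the same conditional law of $Y$. Off $E_\theta$, their likelihood ratio is
$1+O(|\theta-\theta_0|)$, because the score of (\ref{model}) is bounded
uniformly in $\alpha$. Their $\chi^2$ divergence is therefore
$o(|\theta-\theta_0|^2)$. Take $|\theta-\theta_0|=3L/\sqrt n$. Both processes
eventually lie in $U$, and the total variation distance between the two laws of
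the sample tends to zero. No estimate is within $L/\sqrt n$ of both parameter
values, so the claim follows. Q.E.D.\bigskip

\emph{Proof of Theorem 2(ii):}\medskip

Let $m_\theta$ be the moment function of (\ref{short}). Let $U$ be the set of
$(\theta_0,\pi)$ at which $G^\delta\neq0$ for all admissible $(h,\delta)$. The
function $G^\delta$ is continuous in $(\theta_0,\pi,h,\delta)$, and the
admissible triples form a compact set. Hence $U$ is open, and
$\|G(\theta)\|=\delta\|G^\delta\|\geq c|\theta-\theta_0|$ locally uniformly on
$U$. Lemma 3 now gives every claim except density.

Fix $\theta_0$ and let $g(z,\alpha)=E[m^\delta\mid Z=z,\alpha]$. We first show
that for every admissible $(h,\delta)$ there is an $\alpha\in\cA_k$ with
$E|g(Z,\alpha)|>0$. If not, then by analyticity $g$ vanishes for some $y_0$, all
$x$ and all $\alpha\in\cA_k$.

Place the breaks after periods $2,5,\dots,3k-1$. Send the first $k$ levels
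alternately to $+\infty$ and $-\infty$, in such a way that the $k$-th goes to
$-\infty$, and let the last level be $\log A$. In the limit, each of the first
$k-1$ triples of outcomes is $(0,0,1)$ or $(1,1,0)$. The $k$-th triple is
$(0,0,y_{3k})$, and $m_\theta$ vanishes unless $y_{3k}=1$. The coefficients of
$(0,0,1)$ and $(1,1,0)$ in each $\Delta_t$ are nonzero when the indices are
distinct. So the mean of the moment function of $D_{3k+1}$ at $\theta$, given
$Y_{3k}=1$, vanishes for all $A$. For $\delta=0$ the same holds for its
derivative in the direction $h$.

Relabel periods $3k+1,3k+2,3k+3$ as $1,2,3$, divide by $A$ and let $A\to0$. With
$\phi$ as in Lemma 2 and the $u_t$ evaluated at $\theta$, we obtain
\[
u_1\big[\phi(x_2'h_\beta)-\phi(x_3'h_\beta)\big]
=u_2\big[\phi(x_1'h_\beta+h_\gamma)-\phi(x_3'h_\beta)\big]
\]
on a dense set of $x$, and hence for all $x$. Varying $x_1$ gives $h_\beta=0$,
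and then $h_\gamma=0$. This contradicts $|h|=1$.

By compactness there are paths $\alpha^1,\dots,\alpha^l$ such that
$\sum_iE|g(Z,\alpha^i)|>0$ for all admissible $(h,\delta)$. Take any
$\pi\in\Pi_k$ and $\varepsilon\in(0,1)$, and write
$g_\pi(z)=\int g(z,\alpha)\,\pi(d\alpha|z)$. Let $\xi$ be the first element of
$x_1$. For an integer $\nu$, let $i(z)\in\{0,\dots,l\}$ be the remainder of
$\lfloor\nu\xi\rfloor$ modulo $l+1$. Let $\pi_\nu=\pi$ where $i(z)=0$. Elsewhere
let $\pi_\nu$ give weight $1-\varepsilon$ to $\pi$ and weight $\varepsilon$ to
$\alpha^{i(z)}$.

Since $X$ has a density, the Riemann--Lebesgue lemma for periodic functions
gives, as $\nu\to\infty$,
\[
E|g_{\pi_\nu}(Z)|\to\frac1{l+1}\Big(E|g_\pi(Z)|
+\sum_{i=1}^lE\big|(1-\varepsilon)g_\pi(Z)+\varepsilon g(Z,\alpha^i)\big|\Big).
\]
The convergence is uniform in $(h,\delta)$ by equicontinuity. The limit is
continuous in $(h,\delta)$. It is positive, because otherwise $g_\pi(Z)$ and all
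$g(Z,\alpha^i)$ would vanish a.s. So $(\theta_0,\pi_\nu)\in U$ for large $\nu$,
and $\pi_\nu$ is within distance $2\varepsilon$ of $\pi$. Q.E.D.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D.W.K. (1999). Consistent moment selection procedures for generalized
method of moments estimation. \emph{Econometrica} 67.

Bartolucci, F. and A. Farcomeni (2009). A multivariate extension of the dynamic
logit model for longitudinal data based on a latent Markov heterogeneity
structure. \emph{Journal of the American Statistical Association} 104.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.

Bonhomme, S., T. Lamadon and E. Manresa (2022). Discretizing unobserved
heterogeneity. \emph{Econometrica} 90.

Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration
dependence. In \emph{Longitudinal Analysis of Labor Market Data}. Cambridge
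University Press.

Cox, D.R. (1958). The regression analysis of binary sequences. \emph{Journal of
the Royal Statistical Society B} 20.

Dano, K. (2023). Transition probabilities and moment restrictions in dynamic
fixed effects logit models. arXiv:2303.00083.

Dano, K., B.E. Honor\'{e} and M. Weidner (2025). Binary choice logit models with
general fixed effects for panel and network data. arXiv:2508.11556.

Dobronyi, C., J. Gu, K. Kim and T.M. Russell (2021, revised 2026).
Identification of dynamic panel logit models with fixed effects.
arXiv:2104.04590.

Dom\'{\i}nguez, M.A. and I.N. Lobato (2004). Consistent estimation of models
defined by conditional moment restrictions. \emph{Econometrica} 72.

Gottlieb, D.H. (1966). A certain class of incidence matrices. \emph{Proceedings
of the American Mathematical Society} 17.

Heckman, J.J. (1981). Heterogeneity and state dependence. In \emph{Studies in
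Labor Markets}. University of Chicago Press.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax
rates for finite mixture estimation. \emph{Annals of Statistics} 46.

Honor\'{e}, B.E. and E. Kyriazidou (2000). Panel data discrete choice models
with lagged dependent variables. \emph{Econometrica} 68.

Honor\'{e}, B.E. and M. Weidner (2020). Moment conditions for dynamic panel
logit models with fixed effects. arXiv:2005.05942.

Hu, Y. and M. Shum (2012). Nonparametric identification of dynamic models with
unobserved state variables. \emph{Journal of Econometrics} 171.

Kang, H., A. Zhang, T.T. Cai and D.S. Small (2016). Instrumental variables
estimation with some invalid instruments and its application to Mendelian
randomization. \emph{Journal of the American Statistical Association} 111.

Kitazawa, Y. (2022). Transformations and moment conditions for dynamic fixed
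effects logit models. \emph{Journal of Econometrics} 229.

Kruiniger, H. (2020, revised 2023). Further results on the estimation of dynamic
panel logit models with fixed effects. arXiv:2010.03382.

Rockafellar, R.T. (1970). \emph{Convex Analysis}. Princeton University Press.

Sun, B., Z. Liu and E.J. Tchetgen Tchetgen (2023). Semiparametric efficient
G-estimation with invalid instrumental variables. \emph{Biometrika} 110.
}

\end{document}
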